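\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\title{Accurate low-rank matrix recovery from a minimal number of fast linear measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of an $n\times n$ matrix of rank $r$ from random linear measurements. Cand\`es and Plan showed that $O(nr)$ measurements suffice for the restricted isometry property, and hence for order-optimal error bounds. The operators known to achieve this are slow to apply. Those that run at the speed of the fast Fourier transform have needed more measurements, by logarithmic factors.

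We remove this trade-off. For every rank, we construct an operator with $O(\delta^{-2}nr)$ measurements and isometry constant at most $\delta$ that can be applied in $O(n^2\log n\,\log(2/\delta))$ operations. We also prove a deterministic oracle inequality for nuclear-norm minimization. It shows that the error bound for full-rank matrices, which Cand\`es and Plan proved for Gaussian measurements, holds for the new operator with no logarithmic loss.
\end{abstract}

\section{Introduction}
Many problems in statistics, control and signal processing ask for a matrix of low rank, given far fewer numbers than it has entries. In the linear model, an unknown $M\in\R^{n\times n}$ is observed through
\begin{equation}\label{eq:model}
y=\cA(M)+z,
\end{equation}
where $\cA:\R^{n\times n}\to\R^m$ is a known linear operator and $z$ is noise. Searching for the matrix of least rank that fits the data is intractable in general, and the usual substitute for the rank is the nuclear norm \cite{RFP}. With noisy data one solves the matrix Dantzig selector,
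\begin{equation}\label{eq:ds}
\begin{array}{ll}
\text{minimize} & \|X\|_*\\
\text{subject to} & \|\cA^*(y-\cA(X))\|\le\lambda .
\end{array}
\end{equation}

Cand\`es and Plan \cite{CP09}, with proofs in \cite{CP11}, showed that for well-concentrated random operators a constant multiple of $nr$ measurements makes the error of \eqref{eq:ds} order optimal for matrices of rank $r$. Fewer than $nr$ measurements cannot suffice.

Their basic example is the Gaussian ensemble, which takes $mn^2\ge n^3r$ operations to apply and as many numbers to store. This price is paid when the data are acquired, and again in each step of an iterative solver. Structured operators are much cheaper, but the known ones give up either the optimal number of measurements or the near-linear running time. The purpose of this paper is to obtain both at once.

\subsection{Organization of the paper}
Section \ref{sec:results} states the main theorem and compares it with earlier work. It then derives the error bounds, including the optimal bias-variance trade-off for matrices of full rank.

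Section \ref{sec:construction} constructs the operator. We first build a fast orthogonal matrix that obeys an uncertainty principle for sets of linear size. We then use it to imitate a uniformly random rotation on any given vector, with exponentially small probability of failure.

\subsection{Notation}
We take $n$ to be a power of two. Otherwise, pad $M$ with zero rows and columns, which at most doubles $n$. The operator, Frobenius and nuclear norms of a matrix are $\|X\|$, $\|X\|_F$ and $\|X\|_*$. For a vector, $\|x\|$ is the Euclidean norm, and $x$ is $k$-sparse if it has at most $k$ nonzero entries. The singular values of $M$ are $\sigma_1\ge\sigma_2\ge\cdots$, and $M_r$ is its singular value decomposition truncated to $r$ terms. The letters $C,c$ denote positive numerical constants that may change from line to line.

The \emph{cost} of a linear map is the number of arithmetic operations and array accesses needed to apply it or its adjoint. We write $H$ for the symmetric orthogonal Walsh--Hadamard matrix, whose size will be clear from the context. In dimension $N$ it has entries $\pm N^{-1/2}$ and cost $O(N\log 2N)$. The letters $D,D_1,D_1',\dots$ denote independent diagonal matrices of independent uniform signs.

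\section{Fast random linear measurements}\label{sec:results}
The guarantees of \cite{CP09} rest on the restricted isometry property (RIP), introduced for matrices in \cite{RFP}.

\begin{definition}
The isometry constant $\delta_r$ of $\cA$ is the least $\delta$ such that
\[
\bigl|\|\cA(X)\|^2-\|X\|_F^2\bigr|\le\delta\|X\|_F^2
\]
whenever $\rank(X)\le r$.
\end{definition}

Theorem 2 of \cite{CP09} says that $\delta_r\le\delta$ with high probability once $m\ge C(\delta)nr$, provided $\|\cA(X)\|^2$ concentrates for each fixed $X$ with failure probability $e^{-cm}$. Our main theorem reaches the same conclusion at the cost of a fast Fourier transform. The operator is built from two independent sources of randomness, which we call the \emph{design} and the \emph{draw}. The design can be chosen once and reused.

\begin{theorem}\label{teo:main}
Let $1\le m\le n^2$ and $0<\varepsilon<1$. The random operator $\cA$ of Section \ref{sec:assembly} has the following properties.
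\begin{itemize}
\item[(a)] It obeys $\cA\cA^*=(n^2/m)I$, and its cost is at most
\[
Cn^2\log(2n)\log(2/\varepsilon).
\]
\item[(b)] With probability at least $1-C\exp(-m^{1/12})$ the design is \emph{good}. This means that, over the draw,
\begin{equation}\label{eq:conc}
\P\Bigl(\bigl|\|\cA(X)\|^2-\|X\|_F^2\bigr|>t\|X\|_F^2\Bigr)\le Ce^{-ct^2m}
\end{equation}
for each $X$ and each $t\in[\varepsilon,1)$.
\item[(c)] Fix a good design and let $2\varepsilon\le\delta<1$. If
\[
m\ge C\delta^{-2}nr,
\]
then $\delta_r\le\delta$ with probability at least $1-Ce^{-c\delta^2m}$.
\end{itemize}
\end{theorem}

For fixed $\delta$, the number of measurements is optimal up to a constant. The cost is optimal up to one logarithm, since every entry of $X$ must be read. Table \ref{tab:compare} lists the earlier results, which fall into two groups.

\begin{table}[t]
\centering\scriptsize
\begin{tabular}{|l|c|c|}
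\hline
Ensemble & Measurements & Cost\\
\hline
Gaussian \cite{CP09,CP11} & $nr$ & $n^3r$\\
Pauli \cite{Liu} & $nr\log^6n$ & $n^2\log n$\\
Signed Hadamard \cite{KW,BIK} & $nr\log n\log(2n/r)$ & $n^2\log n$\\
Two-stage \cite{BK,JPSSS} & $nr$ & $n^2r^2\log^{O(1)}n$\\
Theorem \ref{teo:main} & $nr$ & $n^2\log n$\\
\hline
\end{tabular}
\caption{Guarantees for the RIP at rank $r$ with a fixed isometry constant, up to constant factors. The third and fourth rows apply general dimension-reduction results to a net of the rank-$r$ matrices.}
\label{tab:compare}
\end{table}

The first group is fast but oversamples. Liu \cite{Liu} treated Pauli measurements. Krahmer and Ward \cite{KW} showed that random column signs turn the sparse-vector RIP into a concentration bound, so one may use subsampled Hadamard matrices. The estimates for these were improved from \cite{RV} through \cite{HR} to the recent work of Burstein, Iosevich and Krause \cite{BIK}. The logarithms in the sparse-vector RIP for these matrices cannot be removed \cite{BLLMR}.

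The second group uses the optimal number of rows. On $\R^N$, the transforms of \cite{AL,AR,BK,JPSSS} have cost $O(N\log N)$ when $m$ is somewhat smaller than $\sqrt N$. Beyond that range, the two-stage constructions pay about $m^2$ operations. Matrix recovery always lies beyond it, because $N=n^2$ and $m\ge n$. To our knowledge, no earlier operator with $O(nr)$ rows had cost $n^2\log^{O(1)}n$ for all $r$.

Parts (a) and (b) make no use of the matrix structure, and hold on $\R^N$ for every power of two $N$. In particular, they embed any $p$ points into $O(\varepsilon^{-2}\log p)$ dimensions at cost $O(N\log N\log(2/\varepsilon))$, with no restriction on $p$.

The theorem has two limitations. Its constants are very large, and we have not tried to reduce them. Also, we have no fast test of whether a design is good. If the design is drawn afresh, its failure probability must be added to the one in (c).

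\subsection{Oracle Error Bound}
By Theorem \ref{teo:main}(c), the bounds of \cite{CP09} for matrices of exactly low rank apply to the new operator. Their bound for matrices of full rank, \cite[Theorem 6]{CP09}, needs more. It assumes Gaussian measurements and $m\le cn^2/\log n$, and it concerns one fixed $M$. Liu's version for Pauli measurements loses a factor $\log^6n$ on the tail of the spectrum \cite[Proposition 2.4]{Liu}. The next theorem is deterministic and holds for all $M$ at once.

\begin{theorem}\label{teo:oracle}
Let $1\le r\le n$ and $0<\alpha\le1$. Suppose that $\delta_{4r}\le\frac12(\sqrt2-1)$, that $\cA\cA^*\succeq\alpha(n/r)I$, and that $\|\cA^*(z)\|\le\lambda/2$. Then for every $M$, any solution $\hat M$ of \eqref{eq:ds} obeys
\[
\|\hat M-M_r\|_F^2\le C\sum_{i\le r}\min(\sigma_i^2,\lambda^2)+\frac C\alpha\|\cA(M-M_r)\|^2 .
\]
\end{theorem}

The proof combines the penalized comparison matrix of \cite{CP11} with the quotient-property argument of \cite{Woj,CP11,Liu}. We put the whole of $M$, tail included, into the penalized problem, and this is what removes the need for randomness.

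We use \cite[Lemma 3.2]{CP11} in the following form. Suppose $k\ge1$, $\delta_{4k}\le\frac12(\sqrt2-1)$, $\rank(X)\le k$ and $\|\cA^*(y-\cA(X+Z))\|\le\lambda$. Then
\begin{equation}\label{eq:cp}
\|\hat M-X-Z\|_F\le C\bigl(\sqrt k\,\lambda+\|Z\|_*/\sqrt k\bigr).
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{teo:oracle}]
Put $w=\cA(M-M_r)$ and $\gamma=\lambda^2/8$, and let
\begin{align*}
\rho&=\sum_{i\le r}\min(\sigma_i^2,\lambda^2)+\|w\|^2,\\
\kappa&=\inf_X\bigl\{\gamma\rank(X)+\|\cA(M-X)\|^2\bigr\}.
\end{align*}
Take for $X$ the terms of $M_r$ with $\sigma_i>\lambda$. The RIP then gives $\kappa\le3\rho$.

Suppose first that $\kappa<\gamma r$. Only ranks below $r$ compete in the infimum, so by the RIP it is attained, at some $\bar M$ of rank $k<r$. Let $u,v$ be unit vectors. Adding a multiple of $uv^*$ to $\bar M$ cannot lower the squared residual by more than $\gamma$. Hence
\[
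\ip{\cA(M-\bar M)}{\cA(uv^*)}^2\le\gamma\|\cA(uv^*)\|^2\le\lambda^2/4 .
\]
It follows that $\|\cA^*(y-\cA(\bar M))\|\le\lambda$. By \eqref{eq:cp} with $Z=0$,
\[
\|\hat M-\bar M\|_F^2\le Ck\lambda^2\le C\kappa .
\]
This also holds when $k=0$, since then $0$ is feasible and $\hat M=0$. Finally, the RIP gives
\[
\|\bar M-M_r\|_F^2\le2\|\cA(\bar M-M_r)\|^2\le4\kappa+4\|w\|^2 .
\]

Suppose now that $\kappa\ge\gamma r$, so that $r\lambda^2\le24\rho$. Let $Z=\cA^*(\cA\cA^*)^{-1}w$. Then $y=\cA(M_r+Z)+z$ and
\[
\|Z\|_*^2\le n\|Z\|_F^2\le r\|w\|^2/\alpha .
\]
Apply \eqref{eq:cp} with $X=M_r$ and $k=r$, and use $\|Z\|_F^2\le\|w\|^2/\alpha$.
\end{IEEEproof}

\subsection{Error bounds for the fast ensemble}
\begin{corollary}\label{cor:fast}
There is a constant $c_0>0$ for which the following holds. Let $\cA$ be as in Theorem \ref{teo:main}, with $\varepsilon=1/10$ and a good design, and suppose $\bar r=\lfloor c_0m/n\rfloor\ge1$. Let $z$ have iid $N(0,\sigma^2)$ entries, independent of $\cA$, and take $\lambda=20\sqrt n\,\sigma$. Then for each $M$, with probability at least $1-Ce^{-cn}$,
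\[
\|\hat M-M\|_F^2\le C\Bigl(\sum_{i\le\bar r}\min(\sigma_i^2,n\sigma^2)+\sum_{i>\bar r}\sigma_i^2\Bigr).
\]
\end{corollary}

\begin{IEEEproof}
For $c_0$ small, Theorem \ref{teo:main} shows that with probability $1-Ce^{-cm}$ we have $\delta_{4\bar r}\le1/5$ and
\[
\|\cA(M-M_{\bar r})\|^2\le2\|M-M_{\bar r}\|_F^2 .
\]
By part (a) we may take $\alpha=n\bar r/m\ge c_0/2$.

Next, $\|\cA^*(z)\|\le2\max\ip{z}{\cA(uv^*)}$, where $u,v$ range over a $1/4$-net of the sphere with at most $9^n$ points. Each of these variables is Gaussian with variance at most $2\sigma^2$. Thus $\|\cA^*(z)\|\le10\sqrt n\,\sigma$ except with probability $81^ne^{-25n/4}\le e^{-n}$. Now apply Theorem \ref{teo:oracle}.
\end{IEEEproof}

This is the bound of \cite[Theorem 6]{CP09}, now for an operator of cost $O(n^2\log n)$ and for every $m$ up to $n^2$. If $\rank(M)=r\le\bar r$, the squared error is at most $Cnr\sigma^2$, which is the minimax order \cite[Theorem 4]{CP09}. If moreover $\sigma=0$, recovery is exact.

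\section{Construction of the ensemble}\label{sec:construction}
All dimensions and block lengths in this section are powers of two. For an orthogonal matrix $W$, define
\[
\mu_k(W)=\max|\ip{y'}{Wy}|,
\]
where $y,y'$ range over the $k$-sparse vectors of norm at most one. A small value of $\mu_k(W)$ is an uncertainty principle. We use it through the following fact, for integers $k\ge1$.

\medskip
\noindent(F) \emph{If $y$ is $k$-sparse, the $k$ largest entries of $Wy$ have norm at most $\mu_k(W)\|y\|$. Hence all other entries are at most $\mu_k(W)\|y\|/\sqrt k$ in magnitude.}
\medskip

We need two published tools. The first is Talagrand's inequality \cite{Tal}. If $F$ is convex and $L$-Lipschitz, and $\xi$ is a vector of independent uniform signs, then
\begin{equation}\label{eq:tal}
\P\bigl(F(\xi)>\operatorname{Med}F+\tau\bigr)\le4e^{-\tau^2/16L^2}.
\end{equation}
For $F\ge0$, the median is at most $2\E F$ and at most $(2\E F^2)^{1/2}$.

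The second is the main lemma of Rudelson and Vershynin \cite[Section 3]{RV}. Let $a_1,\dots,a_B\in[-1,1]^B$, and let $a_{i,T}$ be the restriction of $a_i$ to a set $T$. Then
\begin{multline*}
\E\max_{|T|\le p}\Bigl\|\sum_i\xi_i\,a_{i,T}a_{i,T}^*\Bigr\|\\
\le C\sqrt p\,\log^2(2B)\max_{|T|\le p}\Bigl\|\sum_i a_{i,T}a_{i,T}^*\Bigr\|^{1/2}.
\end{multline*}

\begin{lemma}\label{lem:rv}
In dimension $B$, for $1\le k\le B$ and $\tau>0$,
\[
\mu_k(HDH)\le C\sqrt{k/B}\,\log^2(2B)+\tau
\]
except with probability $4\exp(-\tau^2B/16k)$.
\end{lemma}

\begin{IEEEproof}
Apply the last inequality to the rows of $\sqrt B\,H$, with $p=\min(2k,B)$. This bounds the mean, and so the median, of $\mu_k(HDH)$ by the first term. As a function of the signs, $\mu_k(HDH)$ is convex. It is $\sqrt{k/B}$-Lipschitz, because $\|Hy\|_\infty\le\sqrt{k/B}$ for $k$-sparse unit vectors $y$. Now use \eqref{eq:tal}.
\end{IEEEproof}

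\subsection{An uncertainty principle for sets of linear size}
Lemma \ref{lem:rv} says nothing when $k/B$ is a constant. We remove its logarithms by a recursion, which passes from density $b^{-4}$ to density $b^{-2}$ at cost $O(N\log b)$.

Mixing small blocks along a pseudorandom graph is an idea from distance amplification for codes \cite{AEL}. It was used to build Euclidean sections of $\ell_1$ in \cite{Indyk,GLR}. Sorting by magnitude before exploiting random signs is as in \cite{KW}. In the recursion below every step is orthogonal, so the dimension does not grow, and the errors do not accumulate.

\begin{proposition}\label{prop:up}
There is a constant $b_0$ such that, for all powers of two $N$ and $b\ge b_0$, there is a random orthogonal $N\times N$ matrix $W_b$ of cost at most $CN\log2N$ with
\begin{equation}\label{eq:up}
\mu_{N/b^2}(W_b)\le b^{-1/4},
\end{equation}
except with probability $C\exp(-N^{1/12})$.
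\end{proposition}

\begin{IEEEproof}
We fix $N$ and define $W_b$ from $W_{b^2}$. Inequalities that hold for all large $b$ are absorbed into the choice of $b_0$.

\emph{Step 1: the base case.} If $b^{17}>N$, set $W_b=HDH$. There is nothing to prove if $N<b^2$. Otherwise, Lemma \ref{lem:rv} with $\tau=b^{-1/4}/2$ gives \eqref{eq:up}. The failure probability is at most $4\exp(-b^{3/2}/64)\le C\exp(-N^{1/12})$.

\emph{Step 2: the recursion.} Let $b^{17}\le N$, and put $B_1=b^{10}$ and $B_2=b^2$. For $i=1,2$, cut the coordinates into consecutive intervals of length $B_i$, called $i$-blocks. Let $V_i$ be block diagonal, with an independent copy of $HDH$ on each $i$-block. Let $\Pi$ be a uniformly random permutation matrix. Define
\[
R=D_2V_2\Pi D_1V_1,\qquad R'=D_2'V_2\Pi D_1'V_1,
\]
and set
\[
W_b=R'^*\,W_{b^2}\,R .
\]
The factors $R$ and $R'$ cost $O(N\log b)$. Summing over $b,b^2,b^4,\dots$ gives a total cost of $O(N\log N)$.

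\emph{Step 3: two properties of the layers.} Put $\eta=b^{-2/5}$. Call an $i$-block \emph{sound} if its matrix has $\mu_{4B_i/b}\le\eta$. By Lemma \ref{lem:rv}, a block is unsound with probability at most $4\exp(-b^{1/5}/256)\le b^{-9}$. We claim that the following hold except with probability $3\exp(-N/b^{11})$.

\begin{itemize}
\item[(P1)] The unsound $1$-blocks cover at most $N/b$ coordinates. The unsound $2$-blocks cover at most $N/b^8$.
\item[(P2)] Let $S$ be any union of $1$-blocks with $|S|\le2N/b$. Then the $2$-blocks that contain more than $4B_2/b$ points of $\Pi S$ cover at most $N/b^8$ coordinates.
\end{itemize}

For (P1), take a union bound over sets of blocks. The two failure probabilities are at most $(eb\cdot b^{-9})^{N/b^{11}}$ and $(eb^8\cdot b^{-9})^{N/b^{10}}$.

For (P2), we may assume $|S|=2N/b$. A violation gives a union $T$ of $2$-blocks with $|T|=N/b^8$ and $|\Pi S\cap T|>4N/b^9$. For fixed $S$ and $T$, this intersection size is hypergeometric with mean $2N/b^9$. By the Chernoff bound \cite{Hoe}, it exceeds twice its mean with probability at most $\exp(-2N/3b^9)$. There are at most $(2eb^8)^{N/b^{10}}$ pairs $(S,T)$, and the claim follows.

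From now on we condition on $V_1,V_2,\Pi$ and $W_{b^2}$. We assume (P1), (P2), and \eqref{eq:up} for $W_{b^2}$.

\emph{Step 4: cutting a sparse vector into pieces.} Let $k_0=N/b^7$. For $i\in\{1,2\}$ and $k\in\{k_0,2k_0,4k_0,\dots,N\}$, a \emph{piece of type $(i,k)$} is a vector of norm at most one such that
\begin{itemize}
\item it is supported on at most $k/B_i$ sound $i$-blocks;
\item it has at most $4B_i/b$ nonzero entries in each;
\item if $k>k_0$, its squared norm on each is at most $2B_i/k$.
\end{itemize}
A piece of type $(3,k_0)$ is a vector of norm at most one, supported on a union of $2$-blocks with at most $2k_0/b$ coordinates. We call $k$ the \emph{scale} of a piece. There are $O(\log b)$ types, and every piece of scale $k$ is $4k/b$-sparse. These definitions do not involve the signs $D_i,D_i'$.

Put $R_1=R$ and $R_2=R_3=D_2V_2$, and define $R_i'$ in the same way. We claim that every $N/b^2$-sparse $y$ with $\|y\|\le1$ obeys
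\begin{equation}\label{eq:pieces}
Ry=\sum_{(i,k)}R_i\,y_{i,k},
\end{equation}
with one piece $y_{i,k}$ of each type. The same then holds for $R'$.

To see this, let $S$ be the union of the $1$-blocks that are unsound or contain more than $4B_1/b$ nonzero entries of $y$. By (P1), $|S|\le2N/b$. Let $y_1$ be the restriction of $y$ to the complement of $S$.

The vector $\Pi D_1V_1(y-y_1)$ is supported on $\Pi S$. Write it as $y_2+y_3$, where $y_3$ is its restriction to the $2$-blocks that are unsound or contain more than $4B_2/b$ points of $\Pi S$. Then $Ry=\sum_iR_iy_i$. By (P1) and (P2), $y_3$ has type $(3,k_0)$.

For $i=1,2$, sort the $i$-blocks of $y_i$ by decreasing norm. Assign the first $k_0/B_i$ of them to $y_{i,k_0}$. For $k>k_0$, assign those in positions $(k/2B_i,\,k/B_i]$ to $y_{i,k}$. These have squared norm at most $2B_i/k$, which proves \eqref{eq:pieces}.

\emph{Step 5: pairs with a large scale.} Fix types $(i,k)$ and $(i',k')$ with $\max(k,k')>k_0$. We show that, except with probability $2\exp(-N/b^8)$, all pieces $u,u'$ of these types obey
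\begin{equation}\label{eq:pair}
|\ip{R'_{i'}u'}{W_{b^2}R_iu}|\le11\eta\sqrt{\log b}.
\end{equation}
The two sides play symmetric roles, so assume $k\ge k'$. Then $k>k_0$ and $i\in\{1,2\}$.

The pieces of either type are $4k/b$-sparse. By counting supports and comparing volumes, each of the two sets of pieces contains a $1/b$-net of size at most
\[
\binom{N}{4k/b}(3b)^{4k/b}\le\exp\bigl(40(k/b)\log b\bigr),
\]
where we used $N/k\le b^7$.

Fix $u,u'$ in the nets. The inner product in \eqref{eq:pair} has the form $\ip{v}{D_iV_iu}$, where $\|v\|\le1$ and $v$ is independent of $D_i$. Applying (F) in each block gives $V_iu=f+e$, with $\|e\|\le\eta$ and
\[
\|f\|_\infty^2\le\eta^2\,\frac{2B_i/k}{4B_i/b}=\frac{\eta^2b}{2k}.
\]
By Hoeffding's inequality,
\[
\P\bigl(|\ip{v}{D_if}|>9\eta\sqrt{\log b}\bigr)\le2\exp\bigl(-81(k/b)\log b\bigr).
\]
Take a union bound over the two nets. The term $e$ adds at most $\eta$, and passing from the nets to all pieces adds at most $2/b$. This proves \eqref{eq:pair}.

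\emph{Step 6: pairs with the smallest scale.} The three terms of scale $k_0$ in \eqref{eq:pieces} add up to a vector of norm at most $3$. Its support has size at most
\[
k_0B_2+k_0+2k_0/b\le N/b^4 .
\]
The same holds for $R'$. Hence the pairs with $k=k'=k_0$ together contribute at most $9\mu_{N/b^4}(W_{b^2})\le9b^{-1/2}$. Adding the bounds \eqref{eq:pair} gives
\[
\mu_{N/b^2}(W_b)\le9b^{-1/2}+Cb^{-2/5}\log^{5/2}b\le b^{-1/4}.
\]
Since $N/b^{11}\ge N^{1/3}$, each level of the recursion fails with probability at most $C\log^2N\exp(-N^{1/3})$. There are at most $\log_2N$ levels.
\end{IEEEproof}

\subsection{Equalizing the energy of a vector}
Alternating random signs with Hadamard transforms is the standard way to flatten a vector \cite{AC,AL,AR}. Starting with $W_b$ makes the failure probability exponentially small in $N$.

Fix a matrix $W_b$ that obeys \eqref{eq:up}. With fresh signs, let
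\begin{equation}\label{eq:Q}
Q=HD_3\,HD_2\,W_bD_1 .
\end{equation}
Cut the coordinates into $J$ blocks of length $B=N/J$. Write $x_{[j]}$ for the $j$th block of $x$, and let $\nu(x)\in\R^J$ be the vector of norms $\|x_{[j]}\|$.

\begin{lemma}\label{lem:equal}
Suppose $b^3\le N$ and $B\ge b$. For each unit vector $x$,
\[
\|\nu(Qx)-J^{-1/2}\mathbf 1\|\le4b^{-1/8},
\]
except with probability $12\exp(-N/64b^3)$.
\end{lemma}

\begin{IEEEproof}
Put $\eta=b^{-1/4}$, $s=N/b^2$ and $K_a=[-a,a]^N$.

We start with a general estimate. Let $U$ be orthogonal and $\|v\|\le1$, and suppose that $\beta_i^2:=\sum_jU_{ij}^2v_j^2\le\beta^2$ for all $i$. We have $\E(UDv)_i^4\le3\beta_i^4$ and $\sum_i\beta_i^2\le1$. Since $(|t|-a)_+\le t^2/4a$, it follows that
\[
\E\dist(UDv,K_{\beta/\eta})^2\le3\eta^2/16 .
\]
This distance is a convex, $\|v\|_\infty$-Lipschitz function of the signs. By \eqref{eq:tal},
\begin{equation}\label{eq:clip}
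\P\bigl(\dist(UDv,K_{\beta/\eta})>2\eta\bigr)\le4e^{-\eta^2/16\|v\|_\infty^2}.
\end{equation}

Write $x=h+v$, where $h$ holds the $s$ largest entries, so that $\|v\|_\infty\le s^{-1/2}$. Let $a=1/(\eta\sqrt s)$. By (F), $W_bD_1h$ is within $\eta$ of $K_a$. By \eqref{eq:clip} with $\beta=s^{-1/2}$, $W_bD_1v$ is within $2\eta$ of $K_a$. Clipping the entries of $W_bD_1x$ at $\pm2a$ therefore gives a vector $x_1$ with
\[
\|x_1\|\le1,\quad\|x_1\|_\infty\le2a,\quad\|W_bD_1x-x_1\|\le3\eta .
\]
Next use \eqref{eq:clip} with $U=H$, $v=x_1$ and $\beta=N^{-1/2}$. Clipping again gives $x_2$ with
\[
\|x_2\|\le1,\quad\|x_2\|_\infty^2\le\frac1{\eta^2N},\quad\|HD_2x_1-x_2\|\le2\eta .
\]

Now let $g=HD_3x_2$, and let $K$ be the convex set of vectors whose blocks all have norm at most $J^{-1/2}$. Each $\|g_{[j]}\|^2$ is a quadratic form in the signs, with matrix
\[
G=\diag(x_2)HP_jH\diag(x_2),
\]
where $P_j$ projects onto block $j$. Its mean is $\operatorname{Tr}G\le1/J$. Its variance is at most $2\|G\|\operatorname{Tr}G\le2\|x_2\|_\infty^2/J$. Hence
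\begin{align*}
\E\dist(g,K)^2&\le J\sum_j\E\bigl(\|g_{[j]}\|^2-1/J\bigr)_+^2\\
&\le2J\|x_2\|_\infty^2\le\frac{2}{\eta^2B}\le2\eta^2 .
\end{align*}
By \eqref{eq:tal}, $\dist(g,K)\le3\eta$ except with probability $4e^{-N/16b}$. Each of the two earlier steps fails with probability at most $4\exp(-N/64b^3)$.

If all three steps succeed, some $q\in K$ lies within $8\eta$ of the unit vector $Qx$. Then
\[
1-8\eta\le\ip{Qx}{q}\le\ip{\nu(Qx)}{J^{-1/2}\mathbf 1}.
\]
Both vectors on the right have norm one, so their squared distance is at most $16\eta$.
\end{IEEEproof}

\subsection{Imitating a random rotation}
To obtain the Gaussian exponent $t^2m$ in \eqref{eq:conc}, we compare with an exactly uniform vector. We use a block version of the proportional coupling of Pillai and Smith for Kac's walk \cite{PS}. Thanks to Lemma \ref{lem:equal}, each round contracts except with probability $Ce^{-cN}$.

\begin{proposition}\label{prop:haar}
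There is a constant $b_*\ge b_0$ with the following property. Let $0<\zeta<1$, and let $W_{b_*}$ obey \eqref{eq:up}. One can build from it a random orthogonal $N\times N$ matrix $O$, of cost at most $CN\log(2N)\log(2/\zeta)$, such that for each unit vector $x$ there is a coupling with a uniformly distributed unit vector $\theta$ satisfying
\[
\P(\|Ox-\theta\|>\zeta)\le e^{-N}.
\]
\end{proposition}

\begin{IEEEproof}
Choose a power of two $b=b_*$ with $4b^{-1/8}\le1/20$, and take blocks of length $B=b$. We may assume that $N$ exceeds a large constant, since otherwise a Haar matrix will do.

Let $Q_1,\dots,Q_T$ be independent copies of \eqref{eq:Q}. Let $G_1,\dots,G_T$ be block diagonal, with independent Haar orthogonal blocks. Set
\[
O=G_TQ_T\cdots G_1Q_1 .
\]

\emph{One round.} We claim that for any fixed unit vectors $x,x'$,
\begin{equation}\label{eq:contract}
\|\nu(Qx)-\nu(Qx')\|\le\tfrac12\|x-x'\|,
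\end{equation}
except with probability $\pi=48\exp(-N/64b^3)$. This is clear if $x'=\pm x$. Otherwise define the orthonormal vectors
\[
u=\frac{Q(x+x')}{\|x+x'\|},\qquad v=\frac{Q(x-x')}{\|x-x'\|},
\]
and let $p=(u+v)/\sqrt2$ and $q=(u-v)/\sqrt2$. Each of these four is the image under $Q$ of a fixed unit vector. By Lemma \ref{lem:equal}, except with probability $\pi$, both $\|\nu(u)-\nu(v)\|$ and $\|\nu(p)-\nu(q)\|$ are at most $1/10$.

Let $d_j=|\nu(Qx)_j-\nu(Qx')_j|/\|x-x'\|$. The triangle inequality gives $d_j\le\|v_{[j]}\|$. Factoring the difference of the squared block norms gives
\[
d_j\|u_{[j]}\|\le|\ip{u_{[j]}}{v_{[j]}}| .
\]
If $\|v_{[j]}\|\le2\|u_{[j]}\|$, these two bounds yield
\[
d_j^2\le2|\ip{u_{[j]}}{v_{[j]}}|=\bigl|\|p_{[j]}\|^2-\|q_{[j]}\|^2\bigr| .
\]
Otherwise $d_j\le2(\|v_{[j]}\|-\|u_{[j]}\|)$. By the Cauchy--Schwarz inequality,
\[
\sum_jd_j^2\le2\|\nu(p)-\nu(q)\|+4\|\nu(u)-\nu(v)\|^2<\tfrac14 .
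\]
This proves \eqref{eq:contract}.

\emph{The coupling.} Let $x_0=x$, and let $x_0'$ be uniform and independent of everything else. Define
\[
x_i=G_iQ_ix_{i-1},\qquad x_i'=G_iS_iQ_ix_{i-1}' .
\]
Here $S_i$ is block diagonal and orthogonal. It reflects each block of $Q_ix'_{i-1}$ onto the direction of the corresponding block of $Q_ix_{i-1}$. It is the identity on blocks where the directions already agree or one of the two vectors vanishes.

Conditionally on the past and on $Q_i$, the matrix $G_iS_i$ has the law of $G_i$. It is therefore independent of $Q_ix'_{i-1}$, and by induction every $x_i'$ is uniform. Moreover,
\[
\|x_i-x_i'\|=\|\nu(Q_ix_{i-1})-\nu(Q_ix_{i-1}')\| .
\]
So the distance never increases. By \eqref{eq:contract}, each round halves it with conditional probability at least $1-\pi$.

Let $T$ be the least even integer that is at least $\max\{256b^3,\,2\log_2(2/\zeta)\}$. The probability that $T/2$ or more rounds fail to halve the distance is at most
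\[
2^T\pi^{T/2}\le\exp(-TN/256b^3)\le e^{-N}.
\]
Otherwise $\|x_T-x_T'\|\le2\cdot2^{-T/2}\le\zeta$. Take $\theta=x_T'$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{teo:main}}\label{sec:assembly}
Identify $\R^{n\times n}$ with $\R^N$, where $N=n^2$. The operator halves the dimension repeatedly, applies $O$, and keeps $m$ coordinates.

Let $L$ be a large constant. Let $N_0$ be the smaller of $N$ and the least power of two that is at least $L\varepsilon^{-48}m$. Put $N_j=2^jN_0$ for $j\le h$, where $N_h=N$. For $1\le j\le h$, let $b_j$ be the largest power of two with $b_j^6\le N_j/m$. For $L$ large, $b_j\ge b_0$.

Let $\Sigma_j$ be $\sqrt2$ times the first $N_j/2$ rows of the matrix \eqref{eq:Q}, built in dimension $N_j$ with parameter $b_j$. Let $O$ be given by Proposition \ref{prop:haar} in dimension $N_0$, with $\zeta=(\varepsilon/20)\sqrt{m/N_0}$. Let $P$ keep the first $m$ coordinates. Taking all factors independent, define
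\[
\cA=\sqrt{N_0/m}\;P\,O\,\Sigma_1\Sigma_2\cdots\Sigma_h .
\]
The design consists of the $h+1$ matrices supplied by Proposition \ref{prop:up}. The remaining signs and the Haar blocks form the draw.

\emph{Part (a).} Every factor is a multiple of a matrix with orthonormal rows, and multiplying the scalars gives $\cA\cA^*=(N/m)I$. The halvings cost $\sum_jO(N_j\log N_j)=O(N\log N)$. Since $N_0\le2L\varepsilon^{-48}m$, we have $\log(2/\zeta)\le C\log(2/\varepsilon)$. This gives the stated cost.

\emph{Part (b).} All the matrices of the design obey \eqref{eq:up}, except with probability
\[
\sum_{j=0}^hC\exp(-N_j^{1/12})\le C\exp(-m^{1/12}).
\]
Fix such a design and a unit vector $x$.

Apply Lemma \ref{lem:equal} with $J=2$, conditionally on the earlier halvings. It shows that $\Sigma_j$ multiplies the norm of its input by a factor in $1\pm6b_j^{-1/8}$. For $L$ large, the failure probability is at most
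\[
12\exp\bigl(-\sqrt{N_jm}/64\bigr)\le12e^{-jm}.
\]
Also $b_j>\frac12(2^jL)^{1/6}\varepsilon^{-8}$, so $\sum_j6b_j^{-1/8}\le\varepsilon/40$ for $L$ large. Thus the halvings together multiply the norm by a factor in $1\pm\varepsilon/20$, except with probability $24e^{-m}$.

For $\theta$ uniform on the sphere of $\R^{N_0}$, the number $\sqrt{N_0/m}\,\|P\theta\|$ lies in $1\pm t/20$ except with probability $2e^{-ct^2m}$ \cite[Lemma 5.3.2]{Ver}. By Proposition \ref{prop:haar} and the choice of $\zeta$, the last stage therefore multiplies the norm by a factor in $1\pm t/10$, except with probability $2e^{-ct^2m}+e^{-m}$.

On these events $\|\cA(x)\|$ lies between $(1-t/20)(1-t/10)$ and $(1+t/20)(1+t/10)$. This implies \eqref{eq:conc}.

\emph{Part (c).} We follow the covering argument of \cite{CP11}, keeping track of $\delta$. Let $\mathcal S$ be the set of matrices of rank at most $r$ and unit Frobenius norm. By \cite[Lemma 3.1]{CP11}, it contains a $1/8$-net $\mathcal N$ with at most $72^{(2n+1)r}$ points. Define
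\[
\Delta=\sup_{X,X'\in\mathcal S}|\ip{X'}{(\cA^*\cA-I)X}|\ge\delta_r ,
\]
and let $\Delta_0$ be the same supremum over $\mathcal N$.

The difference of two elements of $\mathcal S$ is a sum of two mutually orthogonal matrices of rank at most $r$. Hence $\Delta\le\Delta_0+(2\sqrt2/8)\Delta$, which gives $\Delta\le2\Delta_0$.

Apply \eqref{eq:conc} with $t=\delta/2$ to $X\pm X'$, for all $X,X'\in\mathcal N$. By polarization, $\Delta_0\le\delta/2$ except with probability $C\exp(Cnr-c\delta^2m)$. When $m\ge C\delta^{-2}nr$ with $C$ large enough, this proves (c). \hfill$\blacksquare$

\section{Conclusion}
We have constructed a random measurement operator for which, at any fixed isometry constant, the following hold:
\begin{enumerate}
\item A constant multiple of $nr$ measurements gives the RIP at rank $r$.
\item The operator and its adjoint can be applied in $O(n^2\log n)$ operations, whatever the rank.
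\item Nuclear-norm minimization attains the minimax error and the optimal bias-variance trade-off, up to constants.
\item The error bound for matrices of full rank is the same as for Gaussian measurements, with no upper restriction on $m$.
\end{enumerate}

Several questions remain. Can the factor $\log(2/\delta)$ be removed from the cost, or can the matrix structure be used to reach $O(n^2)$? Does a fixed number of randomly signed Hadamard transforms already give the same guarantee, with constants fit for practice? And can a good design be written down without any randomness?

\begin{thebibliography}{99}
\bibitem{AC} N. Ailon and B. Chazelle. The fast Johnson--Lindenstrauss transform and approximate nearest neighbors. \emph{SIAM J. Comput.}, 39, 2009.
\bibitem{AL} N. Ailon and E. Liberty. Fast dimension reduction using Rademacher series on dual BCH codes. \emph{Discrete Comput. Geom.}, 42, 2009.
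\bibitem{AR} N. Ailon and H. Rauhut. Fast and RIP-optimal transforms. \emph{Discrete Comput. Geom.}, 52, 2014.
\bibitem{AEL} N. Alon, J. Edmonds and M. Luby. Linear time erasure codes with nearly optimal recovery. In \emph{FOCS}, 1995.
\bibitem{BK} S. Bamberger and F. Krahmer. Optimal fast Johnson--Lindenstrauss embeddings for large data sets. \emph{Sampl. Theory Signal Process. Data Anal.}, 19, 2021.
\bibitem{BLLMR} J. B{\l}asiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. In \emph{FOCS}, 2019.
\bibitem{BIK} W. Burstein, A. Iosevich and B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.
\bibitem{CP09} E. J. Cand\`es and Y. Plan. Accurate low-rank matrix recovery from a small number of linear measurements. arXiv:0910.0413, 2009.
\bibitem{CP11} E. J. Cand\`es and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inform. Theory}, 57, 2011. arXiv:1001.0339.
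\bibitem{GLR} V. Guruswami, J. R. Lee and A. Razborov. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. \emph{Combinatorica}, 30, 2010.
\bibitem{HR} I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. In \emph{SODA}, 2016.
\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem{Indyk} P. Indyk. Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$. In \emph{STOC}, 2007.
\bibitem{JPSSS} V. Jain, N. S. Pillai, A. Sah, M. Sawhney and A. Smith. Fast and memory-optimal dimension reduction using Kac's walk. \emph{Ann. Appl. Probab.}, 32, 2022.
\bibitem{KW} F. Krahmer and R. Ward. New and improved Johnson--Lindenstrauss embeddings via the restricted isometry property. \emph{SIAM J. Math. Anal.}, 43, 2011.
\bibitem{Liu} Y.-K. Liu. Universal low-rank matrix recovery from Pauli measurements. In \emph{NIPS}, 2011. arXiv:1103.2816.
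\bibitem{PS} N. S. Pillai and A. Smith. Kac's walk on $n$-sphere mixes in $n\log n$ steps. \emph{Ann. Appl. Probab.}, 27, 2017.
\bibitem{RFP} B. Recht, M. Fazel and P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. \emph{SIAM Review}, 52, 2010.
\bibitem{RV} M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, 61, 2008.
\bibitem{Tal} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES}, 81, 1995.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Woj} P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. \emph{Found. Comput. Math.}, 10, 2010.
\end{thebibliography}
\end{document}
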